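\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathbb{Z}}

\title{Classification aggregation without unanimity:\\ a characterization for symmetric constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Individuals assign finitely many objects to $\rho$ categories, subject to a constraint that also binds the aggregate. We ask which constraints force every independent and citizen sovereign aggregation function to follow one individual, up to a relabelling of the categories at each object. Suppose that $\rho\ge3$, that the constraint treats all categories alike, and that it does not split into separate constraints on two sets of objects. Then this impossibility holds with exactly two exceptions: the constraint that all objects be classified together, and linear constraints with three or four categories. More generally, if the symmetries of the constraint act primitively on the categories of each object, the impossibility holds if and only if the feasible set is neither a product nor affine, with or without unanimity. Primitivity is the exact dividing line. For every non-primitive group of permutations of $\rho\ge3$ categories, some invariant constraint forces a dictator under unanimity, yet admits an anonymous, independent and citizen sovereign rule for any $n\ge\rho-1$ individuals.
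\end{abstract}

\section{Introduction}

\citet{MM} proved an Arrovian theorem for classifications. If there are at least three categories and none may be left empty, then a unanimous rule that aggregates object by object is a dictatorship. \citet{CHOS} showed that, with more objects than categories, unanimity can be weakened to citizen sovereignty, which asks only that each object can end up in each category. The dictator survives, although her categories may be relabelled. This parallels the strengthening of Arrow's theorem by \citet{Wilson}.

\citet{CHOS} attribute the impossibility to a conflict between independence and surjectivity, and they ask whether it persists without unanimity in more general frameworks. One of those they name is the model of non-binary evaluations of \citet{DHn}, where any set of classifications may be the feasible set. Later work has described all independent rules for surjective classifications \citep{Fa}. It has also reduced certain forms of impossibility for a given feasible set to a check on one or two individuals \citep{F25,Fb}. It has not determined which feasible sets give the impossibility under citizen sovereignty, or whether they are the same as under unanimity.

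We answer both questions for constraints that treat the categories alike. With five or more categories, \emph{every} such constraint forces an essential dictatorship, provided that it ties the objects together and does not simply require them all to share a category. With three or four categories, the only further exceptions are systems of linear equations. Surjectivity is therefore incidental. Quotas, capacities, bounds on the number of categories in use and lists of objects that must be kept apart lead to the same conclusion, outside these explicit exceptions. To our knowledge, this characterization is new even under unanimity.

We obtain it from a more general theorem. If the symmetries of the feasible set act primitively on the categories of each object, then the impossibilities with and without unanimity are equivalent. Both hold exactly when the feasible set is neither a product nor affine.

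Without such symmetry, the question of \citet{CHOS} has a negative answer in the non-binary model. For a group $G$ of permutations of at least three categories, unanimity can be weakened to citizen sovereignty on all $G$-invariant feasible sets if and only if $G$ is primitive. Five objects suffice for a counterexample in every other case.

Section~\ref{sec:notions} sets up the model. Section~\ref{sec:results} states and proves the results. Section~\ref{sec:remarks} discusses related work and the scope of the results.

\section{Basic notions and notation}\label{sec:notions}

Let $N=\{1,\dots,n\}$ be a set of $n\ge2$ \emph{individuals}, $X$ a set of $m\ge1$ \emph{objects}, and $P$ a set of $\rho\ge2$ \emph{categories}. A \emph{classification} is any map $c:X\to P$; it need not be surjective. A \emph{domain} is a set $\D\subseteq P^X$ such that each object is put in each category by some member of $\D$. For $Y\subseteq X$, let $\D_Y$ be the set of restrictions to $Y$ of members of $\D$.

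A \emph{classification aggregation function} (CAF) on $\D$ is a map $\alpha:\D^N\to\D$. It is \emph{independent} if there are maps $\alpha_x:P^N\to P$ such that
\[
\alpha(c_1,\dots,c_n)(x)=\alpha_x(c_1(x),\dots,c_n(x))
\]
for all profiles and all $x\in X$. An independent CAF is \emph{unanimous} if $\alpha_x(p,\dots,p)=p$ for all $x$ and $p$. It is \emph{citizen sovereign} if every $\alpha_x$ is onto. It is \emph{essentially a dictatorship} if there are $d\in N$ and permutations $\pi_x$ of $P$ such that $\alpha_x(u)=\pi_x(u_d)$ for all $x$ and $u$. It is a \emph{dictatorship} if, in addition, every $\pi_x$ is the identity.

A domain is \emph{Arrovian} if, for every $n$, all its independent and unanimous CAFs are dictatorships. It is \emph{Wilsonian} if, for every $n$, all its independent and citizen sovereign CAFs are essentially dictatorships. Every Wilsonian domain is Arrovian.

A group of permutations of $P$ is \emph{primitive} if it is transitive and preserves no equivalence relation other than equality and $P\times P$. A \emph{symmetry} of $\D$ is a family $\pi=(\pi_x)_{x\in X}$ of permutations of $P$ such that $x\mapsto\pi_x(c(x))$ belongs to $\D$ whenever $c$ does. The symmetries form a group $H$. We call $\D$ \emph{primitive} if the group $H_x=\{\pi_x:\pi\in H\}$ is primitive for each $x$.

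Given a group $G$ of permutations of $P$, we call $\D$ \emph{$G$-invariant} if $g\circ c\in\D$ for all $g\in G$ and $c\in\D$. We call $\D$ \emph{neutral} if it is invariant under all permutations of $P$. A domain invariant under a primitive group is primitive, so neutral domains are primitive.

The following kinds of domains escape the impossibility.
\begin{itemize}
\item $\D$ is \emph{decomposable} if $\D=\D_Y\times\D_{X\setminus Y}$ for some nonempty $Y\subsetneq X$, and \emph{indecomposable} otherwise.
\item $\D$ is a \emph{product} if one can identify $P$, at each object $x$, with a set $A_x\times B_x$, so that $\D=\D'\times\D''$ with $\D'\subseteq\prod_xA_x$, $\D''\subseteq\prod_xB_x$ and $|\D'|,|\D''|\ge2$. The sets $A_x$ and $B_x$ may be singletons, so decomposable domains are products.
\item $\D$ is \emph{affine} if one can choose an abelian group structure on $P$ at each object so that $\D$ is a coset of a subgroup of the direct product. Equivalently, $\D$ is closed under $(c,c',c'')\mapsto c-c'+c''$.
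\end{itemize}

\begin{example}\label{ex}
Let $\rho\ge3$ and $X=\{x,y\}$, and let $\D_{\ne}$ be the neutral domain defined by $c(x)\ne c(y)$. Fix distinct categories $p,q,r$. Put $x$ in $p$ if all individuals do so, and in $q$ otherwise. Put $y$ in $p$ if all individuals do so, and in $r$ otherwise. This is an independent CAF on $\D_{\ne}$ in which every individual matters and no object has a fixed category. It is not citizen sovereign, and Corollary~\ref{cor} below shows that $\D_{\ne}$ is Wilsonian.
\end{example}

\section{Results}\label{sec:results}

\begin{theorem}\label{thm:main}
Let $\rho\ge2$ and let $\D$ be a primitive domain. The following are equivalent:
\begin{itemize}
\item[(a)] $\D$ is Wilsonian;
\item[(b)] $\D$ is Arrovian;
\item[(c)] $\D$ is neither a product nor affine.
\end{itemize}
\end{theorem}

The substance is that (c) implies (a), which we derive from Lemmata~\ref{lem:U} to~\ref{lem:affine}. We first sort the objects into two types. We then show that objects of different types cannot constrain each other, and analyze each type separately. Throughout these lemmata, $\D$ is a primitive domain and $\alpha$ is an independent and citizen sovereign CAF on $\D$.

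A \emph{term} is an expression built from variables, the $n$-ary symbol $\alpha$, and the unary symbols $\pi\in H$. A term $t$ in $k$ variables defines a map $t_x:P^k\to P$ at each object $x$. Together, these maps send $\D^k$ into $\D$. A term is \emph{read-once} if each of its variables occurs exactly once. In that case every $t_x$ is onto, because the maps $\alpha_x$ and $\pi_x$ are. An operation $\mu$ is \emph{Mal'cev} if it satisfies
\[
\mu(p,p,q)=q=\mu(q,p,p).
\]

We use one result from universal algebra.

\begin{theorem}[\citealp{Sz}]\label{thm:sz}
Consider a finite simple algebra that has no proper subalgebra and whose basic operations are all onto. It is quasiprimal, or affine, or isomorphic to an algebra term equivalent to a matrix power of a unary algebra whose operations are permutations.
\end{theorem}

The theorem applies to $(P;\alpha_x,H_x)$ for each $x$. This algebra is simple because $H_x$ is primitive, and it has no proper subalgebra because $H_x$ is transitive. Quasiprimal and affine algebras have a Mal'cev term operation. Unfolding the definition of a matrix power, we obtain a partition $X=M\cup U$ with the following properties.
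\begin{itemize}
\item If $x\in M$, there is a term $\mu$ such that $\mu_x$ is Mal'cev.
\item If $x\in U$, we can identify $P$ with $Q_x^{k_x}$, where $|Q_x|\ge2$ and $k_x\ge1$, so that the following holds for every term $t$. Each of the $k_x$ components of the value of $t_x$ is a fixed permutation of $Q_x$ applied to one fixed component of one fixed argument.
\end{itemize}
Nothing else from Theorem~\ref{thm:sz} is needed. Let $\Sigma=\{(x,l):x\in U,\ 1\le l\le k_x\}$ be the set of \emph{components}.

Given a list $x_1,\dots,x_k$ of objects, possibly with repetitions, a term $t$ acts on $P^k$ by using $t_{x_j}$ in coordinate $j$. An \emph{invariant relation} over the list is a nonempty subset of $P^k$ that is closed under all terms. The domain $\D$ is one. Projections of invariant relations are invariant. By transitivity, each coordinate of an invariant relation takes all values in $P$.

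Let $S\subseteq R$ be invariant relations. A read-once term $t$ \emph{absorbs $R$ into $S$} if its value lies in $S$ whenever all its arguments lie in $R$ and at most one lies outside $S$. We call $R$ \emph{rigid} if this happens only for $S=R$. The relation consisting of the empty tuple is rigid.

\begin{lemma}\label{lem:U}
Suppose $U\ne\emptyset$. There is a partition of $\Sigma$ into classes such that:
\begin{itemize}
\item[(i)] every invariant relation $R\subseteq P^U$ is the Cartesian product of its projections $R_K$ onto the classes $K$;
\item[(ii)] every invariant relation $R\subseteq P^U$ is rigid;
\item[(iii)] if there is only one class, there is an individual $d$ such that $\alpha_x(u)$ depends only on $u_d$, for all $x\in U$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t$ be read-once and $\sigma\in\Sigma$. Component $\sigma$ of the value of $t$ is read from a unique component $\tau_t(\sigma)$ of a unique argument $v_t(\sigma)$. The components $\sigma$ and $\tau_t(\sigma)$ belong to the same object. Since every $t_x$ is onto, the map $\sigma\mapsto(v_t(\sigma),\tau_t(\sigma))$ is injective.

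Put $\sigma$ and $\sigma'$ in the same class if $v_t(\sigma)=v_t(\sigma')$ for every read-once $t$. Taking $t=\alpha$ proves (iii).

For read-once terms $t$ and $s$, let $t*s$ be the read-once term $t(s,\dots,s)$, in which the copies of $s$ have disjoint sets of variables. Indexing its variables by pairs, we have
\begin{equation}\label{eq:comp}
v_{t*s}(\sigma)=\bigl(v_t(\sigma),\,v_s(\tau_t(\sigma))\bigr).
\end{equation}
Hence $\tau_t$ maps each class injectively into a class.

In particular, the maps $\tau_\pi$, $\pi\in H$, form a group of permutations of $\Sigma$ that permutes the classes. This group is transitive on the components of each object $x$. Otherwise, agreeing on the components in one orbit would be an $H_x$-invariant equivalence relation on $P$, different from equality and from $P\times P$.

Let $R\subseteq P^U$ be invariant, and let $K,K'$ be classes that contain components of a common object. Then $K'=\tau_\pi(K)$ for some $\pi\in H$. As $\pi$ maps $R$ bijectively onto itself,
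\[
|K|=|K'|\quad\text{and}\quad|R_K|=|R_{K'}|.
\]
For any read-once $t$, this applies to $K$ and the class $K'$ containing $\tau_t(K)$. Thus $\tau_t(K)=K'$. The $K$-part of the value of $t$ is an injective function of the $K'$-part of argument $v_t(K)$, and it lies in $R_K$ when all arguments lie in $R$. Comparing cardinalities gives:
\begin{quote}
$(\dagger)$ The $K$-part of the value of $t$ depends only on argument $v_t(K)$. As that argument ranges over $R$, it ranges over all of $R_K$.
\end{quote}

Now choose a read-once $t$ for which $v_t$ takes as many values on $\Sigma$ as possible. Suppose that $v_t(K)=v_t(L)$ for two distinct classes. By injectivity, $\tau_t(K)$ and $\tau_t(L)$ are disjoint, so they are distinct classes. Some read-once $s$ therefore has different values of $v_s$ on them. By \eqref{eq:comp}, $v_{t*s}$ takes more values than $v_t$, a contradiction. So $t$ reads different classes from different arguments, and $(\dagger)$ gives (i).

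Finally, suppose that a read-once term $t$ absorbs $R$ into $S$. Given a class $K$, let argument $v_t(K)$ range over $R$, and keep the other arguments in $S$. By $(\dagger)$, $S_K=R_K$. Applying (i) to $S$ and to $R$ gives $S=R$.
\end{proof}

The next lemma will be used twice.

\begin{lemma}\label{lem:fill}
Let $R$ be a rigid invariant relation. Let $T$ be an invariant relation such that $\alpha$ maps $T^N$ onto $T$ and some term $\mu$ is Mal'cev on $T$. Let $W\subseteq R\times T$ be an invariant relation that projects onto $R$. If $\{r\}\times T\subseteq W$ for some $r$, then $W=R\times T$.
\end{lemma}

\begin{proof}
The set $S=\{r\in R:\{r\}\times T\subseteq W\}$ is nonempty. It is invariant, because $\alpha$ and all the symmetries map onto $T$. Let $\hat\mu$ be the read-once term obtained from $\mu$ by giving each occurrence of a variable its own name. It suffices to show that $\hat\mu$ absorbs $R$ into $S$.

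Take arguments $r_1,\dots,r_k\in R$, all in $S$ except possibly $r_i$. Choose $w$ with $(r_i,w)\in W$, and let $w'\in T$ be arbitrary. If occurrence $i$ is an occurrence of the first or second variable of $\mu$, give the three variables the values $(w,w,w')$. Otherwise, give them the values $(w',w,w)$. In both cases the occurrences receive values $w_1,\dots,w_k\in T$ with $w_i=w$ and $\hat\mu(w_1,\dots,w_k)=w'$. Every pair $(r_j,w_j)$ lies in $W$, so $(\hat\mu(r_1,\dots,r_k),w')\in W$. As $w'$ was arbitrary, $\hat\mu(r_1,\dots,r_k)\in S$.
\end{proof}

\begin{lemma}\label{lem:M}
Let $R$ be an invariant relation over a nonempty list of objects of $M$, and let $R^-$ be obtained by deleting its last coordinate. Then $R$ is either the graph of a function $R^-\to P$, or equal to $R^-\times P$. Moreover, $R$ is rigid.
\end{lemma}

\begin{proof}
We use induction on the length of the list, so $R^-$ is rigid. Let $x$ be the last object, and choose a term $\mu$ such that $\mu_x$ is Mal'cev. For $k\ge2$, let
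\[
E_k=\{(p_1,\dots,p_k):\text{some }r\in R^-\text{ has }(r,p_j)\in R\text{ for all }j\}.
\]
Each $E_k$ is closed under $\mu_x$ and $H_x$. The relation $E_2$ is reflexive and symmetric. It is also transitive, since applying $\mu_x$ to $(p,q)$, $(q,q)$, $(q,q')$ gives $(p,q')$. By primitivity, $E_2$ is equality or $P^2$. In the first case $R$ is the graph of a function.

In the second case, we show that $E_k=P^k$ for all $k\ge2$. If this holds for $k$, then $E_{k+1}$ contains every tuple with a repeated entry. An arbitrary tuple $(p_1,p_2,p_3,w)\in P^{k+1}$, where $w\in P^{k-2}$, results from applying $\mu_x$ to
\[
(p_1,p_2,p_2,w),\quad(p_2,p_2,p_2,w),\quad(p_2,p_2,p_3,w).
\]
So it too lies in $E_{k+1}$. Taking $k=\rho$, we find $r$ with $\{r\}\times P\subseteq R$. Lemma~\ref{lem:fill}, with $T=P$, gives $R=R^-\times P$.

It remains to prove rigidity. Suppose that a read-once term $t$ absorbs $R$ into $S\ne R$. Then $t$ absorbs $R^-$ into $S^-$, so $S^-=R^-$. The alternative just proved applies to $S$ as well. Hence $S$ is the graph of a function and $R=R^-\times P$.

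Take any arguments $p_1,\dots,p_k$ for $t_x$, and choose $r_j$ with $(r_j,p_j)\in S$. Replace one $p_i$ by an arbitrary category. The value of $t$ on these pairs stays in $S$, and its $R^-$-part does not change. Since $S$ is a graph, the value of $t_x$ does not change either. Thus $t_x$ is constant. This is impossible, because $t$ is read-once.
\end{proof}

\begin{lemma}\label{lem:common}
There is a single term $\mu$ such that $\mu_x$ is Mal'cev for every $x\in M$.
\end{lemma}

\begin{proof}
Assume $M\ne\emptyset$. Consider an invariant relation over objects of $M$, and fix the values of an initial segment of its coordinates. If the fixed values have an extension in the relation, the number of extensions does not depend on these values. Indeed, by Lemma~\ref{lem:M}, each further coordinate multiplies this number either always by $1$ or always by $\rho$.

Take a list indexed by $M\times P\times P$, whose entry at $(x,p,q)$ is the object $x$. Define tuples $a,b$ over it by $a(x,p,q)=p$ and $b(x,p,q)=q$. The relation
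\[
R=\{(t(a,b,b),\,t(a,a,b)):t\text{ a term in three variables}\}
\]
is invariant over two copies of this list. Taking for $t$ the three variables shows that $R$ contains $(a,a)$, $(b,a)$ and $(b,b)$.

Write $R[r]=\{s:(r,s)\in R\}$. The relation $\{(r,r',s):s\in R[r]\cap R[r']\}$ is also invariant. By the first paragraph, the nonempty sets $R[a]$, $R[b]$ and $R[a]\cap R[b]$ have the same size. Hence $R[a]=R[b]$, and $(a,b)\in R$. A term $\mu$ witnessing this satisfies $\mu_x(p,q,q)=p$ and $\mu_x(p,p,q)=q$ for all $x\in M$ and $p,q\in P$.
\end{proof}

\begin{lemma}\label{lem:split}
If $U$ and $M$ are both nonempty, then $\D=\D_U\times\D_M$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:fill} with $R=\D_U$, $T=\D_M$ and $W=\D$. The relation $\D_U$ is rigid by Lemma~\ref{lem:U}. The term $\mu$ of Lemma~\ref{lem:common} is Mal'cev on $\D_M$.

To see that $\alpha$ maps onto $\D_M$, list the objects of $M$ in any order. Let $B$ consist of those whose category is not a function of the categories of their predecessors. By Lemma~\ref{lem:M}, restriction to $B$ is a bijection from $\D_M$ to $P^B$. On $P^B$, the map $\alpha$ is onto by citizen sovereignty.

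It remains to find $r$ with $\{r\}\times\D_M\subseteq\D$. Fix $k>|\Sigma|$ and define terms
\[
t_0=z_0,\qquad t_j=\mu(t_{j-1},z_{2j-1},z_{2j})\quad(1\le j\le k).
\]
Each component in $\Sigma$ of the value of $t_k$ depends on just one variable. So there is an $i\in\{1,\dots,k\}$ such that $z_{2i}$ has no effect on any object of $U$.

Fix $c\in\D$. Substitute an arbitrary $c'\in\D$ for $z_{2i}$, and $c$ for all other variables. The value of $t_k$ lies in $\D$, and its restriction $r$ to $U$ does not depend on $c'$. On $M$, the Mal'cev identities show that $t_j$ has value $c$ for $j<i$, and value $c'$ for $j\ge i$. Thus $\{r\}\times\D_M\subseteq\D$.
\end{proof}

\begin{lemma}\label{lem:affine}
If $X=M$ and $\D$ is indecomposable, then $\D$ is affine. Moreover, either $|\D|=\rho$, or the group structures can be chosen so that, for each $x$, every member of $H_x$ preserves the operation $p-q+r$ of the group at $x$.
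\end{lemma}

\begin{proof}
Call $Y\subseteq X$ \emph{free} if $\D_Y=P^Y$, and call a minimal non-free set a \emph{circuit}. Singletons are free. By Lemma~\ref{lem:M}, if $Y$ is free and $Y\cup\{x\}$ is not, then the category of $x$ is a function of those of $Y$. In particular, in a circuit of size two, each category determines the other.

Suppose first that some object $x$ lies in no circuit of size at least three. Let $Y$ consist of $x$ and the objects that form a circuit of size two with $x$. Let $B$ be a maximal free subset of $X\setminus Y$. The category of $x$ determines those of $Y$, and the categories of $B$ determine those of $X\setminus Y$. The set $B\cup\{x\}$ is free, since a circuit inside it would contain $x$ and have size at least three. Therefore $\D=\D_Y\times\D_{X\setminus Y}$, and indecomposability gives $Y=X$. Then $|\D|=\rho$, and each map $c\mapsto c(y)$ is a bijection from $\D$ to $P$. Transporting any abelian group structure on $\D$ along these bijections shows that $\D$ is affine.

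Suppose now that every object lies in a circuit of size at least three. Fix $x$, a circuit $C$ containing distinct objects $x,y,z$, and some $c\in\D$. Let $L\subseteq P^3$ be the set of values on $(x,y,z)$ of the members of $\D$ that agree with $c$ on $C\setminus\{x,y,z\}$. Any two coordinates of $L$ can be chosen freely, and they determine the third.

Pick $(e,e',e'')\in L$. Rename each category $b$ of $y$ as the $p$ with $(p,b,e'')\in L$. Rename each category $b$ of $z$ as the $p$ with $(p,e',b)\in L$. After this renaming, $L=\{(p\circ q,p,q):p,q\in P\}$, where $\circ$ is a Latin square with two-sided identity $e$.

Let $\nu$ be any independent CAF on $\D$ for three individuals that is Mal'cev at every object. It is unanimous, so it preserves $L$:
\[
\nu_x(p_1\circ q_1,p_2\circ q_2,p_3\circ q_3)=\nu_y(p_1,p_2,p_3)\circ\nu_z(q_1,q_2,q_3).
\]
Setting all $q_j$, or all $p_j$, equal to $e$ shows that $\nu_x=\nu_y=\nu_z$ after the renaming. Call this operation $f$. The displayed identity gives
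\[
f(p,e,q)=f(p,e,e)\circ f(e,e,q)=p\circ q,\qquad
f(p,e,q)=f(e,e,q)\circ f(p,e,e)=q\circ p.
\]
Setting $p_2=q_1=q_2=e$ in it gives $p_1\circ(p_3\circ q_3)=(p_1\circ p_3)\circ q_3$. So $\circ$ is an abelian group operation, which we write as $+$, and $f$ is a homomorphism. Thus $f(p,q,r)=p+f(e,q,e)+r$. From $f(q,q,e)=e$ we get $f(e,q,e)=-q$. Hence
\[
\nu_x(p,q,r)=p-q+r,
\]
for a group at $x$ that was defined without reference to $\nu$.

Taking for $\nu$ the term $\mu$ of Lemma~\ref{lem:common} shows that $\D$ is affine. For $\pi\in H$, we may also take $\nu(z_1,z_2,z_3)=\pi^{-1}\mu(\pi z_1,\pi z_2,\pi z_3)$. This gives $\nu_x=\mu_x$, which says that $\pi_x$ preserves $p-q+r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (a) implies (b). If $\D=\D'\times\D''$ is a product, let one individual choose the $\D'$-part and another the $\D''$-part. If $\D$ is affine, let three individuals obtain $c_1-c_2+c_3$. Both CAFs are independent and unanimous, and neither is a dictatorship. So (b) implies (c).

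Assume (c), and let $\alpha$ be independent and citizen sovereign. Since $\D$ is indecomposable, Lemma~\ref{lem:split} gives $X=U$ or $X=M$. Lemma~\ref{lem:affine} excludes $X=M$, so Lemma~\ref{lem:U} applies to $\D$ itself. If there were two or more classes, then separating the components in one class from all the others would exhibit $\D$ as a product. So there is one class, and every $\alpha_x(u)$ depends only on $u_d$, for a common $d$. As $\alpha_x$ is onto, it is a permutation applied to $u_d$.
\end{proof}

For neutral domains the exceptions can be listed. When $\rho=3$, we identify $P$ with $V=\Z_3$. When $\rho=4$, we identify it with $V=\Z_2\times\Z_2$. Every permutation of either group is an affine map, so the choice of identification does not matter below.

\begin{theorem}\label{thm:neutral}
Let $\rho\ge3$ and let $\D$ be neutral and indecomposable. Then $\D$ is Wilsonian unless
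\begin{itemize}
\item[(i)] $\D$ is the set of constant classifications, or
\item[(ii)] $\rho\in\{3,4\}$ and $\D$ is a subgroup of $V^X$.
\end{itemize}
In both cases $\D$ contains all constant classifications and is not Arrovian.
\end{theorem}

\begin{proof}
The domains in (i) and (ii) are affine, so they are not Arrovian. A neutral subgroup contains the zero classification, and therefore all constant ones.

Suppose that $\alpha$ is independent, citizen sovereign and not essentially a dictatorship. By Lemma~\ref{lem:split}, $X=U$ or $X=M$.

Assume $X=U$. At an object $x$, every member of $H_x$ preserves the number of components in which two categories differ. By neutrality, $H_x$ is transitive on pairs of distinct categories. If $k_x\ge2$, some pairs differ in one component and others in two, which is impossible. So every $k_x$ equals $1$, and the classes of Lemma~\ref{lem:U} are sets of objects. Indecomposability leaves only one class. Then $\alpha$ is essentially a dictatorship, a contradiction.

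Hence $X=M$, and Lemma~\ref{lem:affine} applies. If $|\D|=\rho$, then each $\D_{\{x,y\}}$ with $x\ne y$ is the graph of a permutation. By neutrality, this permutation commutes with all permutations of $P$. Since $\rho\ge3$, it is the identity, and (i) holds.

Otherwise, every permutation of $P$ that fixes the zero of the group at $x$ is an automorphism of that group. If $\rho\ge5$, choose $p\ne0$ and $q\notin\{0,p,-p\}$. Then $p+q\notin\{0,p,q\}$, so some permutation fixes $0$, $p$ and $q$ and moves $p+q$. This is a contradiction. The group $\Z_4$ is excluded too, as it has only two automorphisms. So $\rho\in\{3,4\}$, and the group at each object is isomorphic to $V$. As all permutations of $V$ are affine, the operation $p-q+r$ is that of $V$ at every object. Thus $\D$ is a coset in $V^X$.

Take $c\in\D$. If $\rho=3$, then $\D$ contains $c-(-c)+c=0$. If $\rho=4$, let $\omega$ permute the three nonzero elements cyclically; then $\D$ contains $c-\omega c+\omega^2c=0$. In both cases (ii) holds.
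\end{proof}

Every neutral domain is a Cartesian product of neutral indecomposable ones, and an independent CAF operates separately on each factor. So Theorem~\ref{thm:neutral} applies factor by factor to any neutral domain with $\rho\ge3$.

For instance, suppose that the edges of a connected $\rho$-colourable graph on $m\ge2$ objects specify pairs that must be kept apart. The resulting domain is neutral and contains no constant classification. It is indecomposable, because every cut is crossed by an edge. For $\rho\ge3$ it is therefore Wilsonian.

The answer is completely explicit when the objects are also treated alike. The \emph{size} of a category $p$ in a classification $c$ is $|c^{-1}(p)|$.

\begin{corollary}\label{cor}
Let $\rho\ge3$, and suppose that membership in the domain $\D$ depends only on the multiset of category sizes. Then $\D$ is Wilsonian if and only if it is none of the following:
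\begin{itemize}
\item[(i)] the set of all classifications;
\item[(ii)] the set of constant classifications;
\item[(iii)] for $\rho=3$, the set of classifications whose three sizes are congruent modulo $3$;
\item[(iv)] for $\rho=4$, the set of classifications whose four sizes have the same parity.
\end{itemize}
\end{corollary}

\begin{proof}
The sets $Y$ with $\D=\D_Y\times\D_{X\setminus Y}$ are closed under intersection and under permutations of $X$. If one of them is nonempty and proper, then all singletons are among them, and $\D=P^X$. So, outside case (i), $\D$ is indecomposable.

Suppose that $\D$ is not Wilsonian and that neither (i) nor (ii) holds. By Theorem~\ref{thm:neutral}, $\D$ is a subgroup of $V^X$ containing some $c$ with $c(x)\ne c(y)$. Subtract from $c$ the classification obtained by exchanging $x$ and $y$. The result has entries $v\ne0$ at $x$, $-v$ at $y$, and $0$ elsewhere. Permuting the objects and the nonzero categories, we see that $\D$ contains the subgroup $Z=\{c:\sum_xc(x)=0\}$.

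The sums $\sum_xc(x)$, for $c\in\D$, form a subgroup of $V$ that is invariant under all automorphisms. It is not $V$, since $\D\ne P^X$. So $\D=Z$. Because $\D$ contains the constant classifications, $m$ is divisible by $3$ if $\rho=3$, and even if $\rho=4$. For such $m$, the subgroup $Z$ is exactly the set in (iii) or (iv).

Conversely, the sets in (iii) and (iv) are nonempty only for such $m$. All four listed domains are therefore affine, and none is Wilsonian.
\end{proof}

The known results for surjective classifications follow. For $m\ge\rho\ge3$, apply Corollary~\ref{cor}. For $m>\rho=2$, apply Theorem~\ref{thm:main}. The domain is indecomposable by the first paragraph of the last proof, so it is not a product, and its size $2^m-2$ is not a power of two.

In these cases the permutations $\pi_x$ of an essential dictatorship coincide. They form a symmetry, so for each $p$ the set $\prod_x(P\setminus\{\pi_x(p)\})$ contains no surjection. By Hall's theorem, this forces all the $\pi_x(p)$ to be equal.

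We now show that primitivity is exactly the symmetry needed to do without unanimity. A CAF is \emph{anonymous} if permuting the individuals never changes its value.

\begin{theorem}\label{thm:sharp}
Let $\rho\ge3$ and let $G$ be a group of permutations of $P$. Every $G$-invariant Arrovian domain, on any number of objects, is Wilsonian if and only if $G$ is primitive.

If $G$ is not primitive, there is a $G$-invariant Arrovian domain with five objects that admits, for every $n\ge\rho-1$, an anonymous, independent and citizen sovereign CAF that is not essentially a dictatorship.
\end{theorem}

\begin{proof}
If $G$ is primitive, apply Theorem~\ref{thm:main}. Otherwise, $G$ preserves an equivalence relation $\approx$ different from equality and from $P\times P$. This includes the intransitive case, where we take an orbit and its complement as the two blocks. Fix distinct categories $p\approx q$.

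Let $X=\{x_1,y_1,x_2,y_2,w\}$, and let $\D$ consist of the classifications that satisfy
\begin{gather}
c(x_1)\approx c(y_1)\quad\text{and}\quad c(x_2)\approx c(y_2),\label{eq:a}\\
c(x_1)\ne c(y_1)\ \Longrightarrow\ c(x_2)\ne c(w),\label{eq:b}\\
c(x_2)\ne c(y_2)\ \Longrightarrow\ c(x_1)\ne c(w).\label{eq:c}
\end{gather}
This set is $G$-invariant. It contains all constant classifications, so it is a domain.

First, we show that $\D$ is Arrovian. Let $\alpha$ be independent and unanimous, and take $u,v\in P^N$ with $u_i\ne v_i$ for all $i$. Let individual $i$ assign the categories $(p,q,u_i,u_i,v_i)$ to $(x_1,y_1,x_2,y_2,w)$. These classifications lie in $\D$. By unanimity, the outcome separates $x_1$ from $y_1$, so \eqref{eq:b} gives $\alpha_{x_2}(u)\ne\alpha_w(v)$.

Thus $(\alpha_{x_2},\alpha_w)$ is an independent and unanimous CAF on the domain $\D_{\ne}$ of Example~\ref{ex}. By Corollary~\ref{cor}, it is a dictatorship of some individual $d$. The symmetric argument applies to $(\alpha_{x_1},\alpha_w)$. Its dictator is again $d$, since $\alpha_w$ is common to both pairs.

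Now take any $u\in P^N$, and let individual $i$ put all five objects in $u_i$. The outcome puts $x_1$, $x_2$ and $w$ in $u_d$. By \eqref{eq:b} and \eqref{eq:c}, it also puts $y_1$ and $y_2$ in $u_d$. Hence $\alpha$ is a dictatorship.

Second, we construct the anonymous CAF. Fix a block $B$ of $\approx$, and enumerate $P=\{p_0,\dots,p_{\rho-1}\}$. For every object $x$, set
\[
\beta_x(u)=p_{\min\{k,\,\rho-1\}},\qquad\text{where }k=|\{i\in N:u_i\in B\}|.
\]
At any profile in $\D^N$, condition \eqref{eq:a} makes the counts for $x_1$ and $y_1$ equal, and likewise those for $x_2$ and $y_2$. The outcome therefore keeps each of these pairs together, so it lies in $\D$. The CAF $\beta$ is independent and anonymous. It is citizen sovereign, because $B\ne P$ and $n\ge\rho-1$. It is not essentially a dictatorship, because $\beta_x(p,\dots,p)=\beta_x(q,\dots,q)$.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

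Theorem~\ref{thm:neutral} shows that, with at least three categories, independence conflicts with almost any neutral link between objects. Theorem~\ref{thm:sharp} shows what unanimity contributes when the categories fall into coarser groups. In its example, a citizen sovereign rule can use every category while ignoring the distinctions that activate the constraints. Primitivity rules out any such grouping that is compatible with the symmetries.

Under unanimity, \citet{DHb} characterized the Arrovian binary domains as those that are totally blocked and not affine. Condition (c) of Theorem~\ref{thm:main} has a similar form. For non-binary domains, \citet{DHn} study supportive rules, which always choose a category proposed by someone. \citet{SX} reduce the impossibility, for supportive and for unanimous rules, to a bounded number of individuals; see also \citet{KKL}. Supportive rules are unanimous, so the domain in Theorem~\ref{thm:sharp} is an impossibility domain in both senses.

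Without unanimity, \citet{F25,Fb} studies domains on which every independent rule either follows one individual or is feasible for a trivial reason: all combinations of the values that it takes on the separate objects are feasible. Example~\ref{ex} shows that this property already fails on $\D_{\ne}$, which is Wilsonian. \citet{F25} also determines all independent rules on binary domains that are invariant under permutations of the objects. For surjective classifications, the independent rules were determined by \citet{FF} when $m=\rho$, and by \citet{Fa} in general.

Our proof borrows from universal algebra, where one usually applies the same operation at every object. In that setting, the exceptional role of three and four categories appears in the completeness criteria of \citet{Sal}. \citet{KLP} give partial orders that satisfy the analogue of the Arrovian property but not that of the Wilsonian one. Theorem~\ref{thm:sz} describes each object in isolation. The work in Lemmata~\ref{lem:U} to~\ref{lem:split} is to compare objects whose aggregation functions are different and need not be unanimous. For this we adapted the notion of absorption of \citet{BK} to read-once terms. The construction of a term from a relation in Lemma~\ref{lem:common} goes back to \citet{Mal}, and the passage from a Latin square to an abelian group in Lemma~\ref{lem:affine} is a standard calculation.

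Two limits should be noted. We do not characterize the individual Wilsonian domains that are not primitive; Theorem~\ref{thm:sharp} shows that the Arrovian property is not enough there. Also, our results concern exact feasibility. It would be interesting to know whether Theorem~\ref{thm:neutral} has a quantitative version, like that of \citet{Fa} for surjective classifications.

\end{document}
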